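# Long Steps with Local Corrections for Linear Split Feasibility Problems and Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

The projected surrogate constraints method (PSC-method) converges on infeasible problems when its steps are short [4], whereas the long steps of Yang and Murty [15] require feasibility. We show that the step sizes may grow geometrically, whether or not the problem is feasible, if each step is corrected by solving auxiliary problems on balls of a prescribed radius $\delta$. We assume that the weights are residually directed on the whole constraint set and that the PSC operator has a fixed point within distance $R$ of the starting point. General weights are handled with one auxiliary sequence. For weights coming from a penalty function no such sequence is needed, and the iterates are Fejér monotone.

We determine how many balls are required. Let $D=R/\delta\ge 8$ and $\varepsilon\le 1/36$. The optimality residual is reduced by the factor $\varepsilon$ after $O(\min\{(D\ln\frac1\varepsilon)^{2/3},D^2\})$ auxiliary problems. The same bound holds for every continuous monotone variational inequality with a solution within distance $R$. In high dimension, no deterministic or randomized method which sees the problem through such balls is better by more than a constant factor, even for least squares weights. The bounds previously known for convex minimization were $O(D^{2/3}\ln\frac1\varepsilon)$ and $\Omega(D^{2/3})$ [2, 3].

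*Keywords:* Split feasibility problem, surrogate constraints, monotone variational inequality, Fejér monotonicity, ball oracle, complexity

*2020 Mathematics Subject Classification:* 65K15, 90C25, 90C33, 90C60

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, let $A$ be an $n\times m$ matrix with unit columns $a_i$, and let $b\in\mathbb R^m$. Write $r(x)=A^\top x-b$ for the residual vector and $\rho_i(x)$ for its coordinates. The *linear split feasibility problem* (LSFP) asks for a point $x\in C$ with $r(x)\le0$. Cegielski [4] studied the *PSC-method*

$$x_{k+1}=T_{\gamma_k}(x_k),\qquad T_\gamma(x)=P_C(x-\gamma Aw(x)),\tag{1}$$

where $w:C\to\mathbb R^m_+$ assigns weights to the constraints. (We absorb the relaxation parameter into the step size $\gamma>0$.) The weights are *residually directed* with respect to $C$, with modulus $\rho>0$, if

$$\rho\langle r(x)-r(y),w(x)-w(y)\rangle\ge\|w(x)-w(y)\|^2\quad\text{for all }x,y\in C.\tag{2}$$

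All the weights in [4, Examples 3.15–3.17] have this property. Put

$$F=Aw,\qquad G(x)=F(x)+N_C(x),\qquad\sigma(x)=\min\{\|g\|:g\in G(x)\}.$$

By [4, Lemma 2.1], the set $Z=\operatorname{Fix}T_\gamma$ does not depend on $\gamma$ and consists of the points at which the *optimality residual* $\sigma$ vanishes. For an infeasible problem the elements of $Z$ serve as approximate solutions. If $w=Vr_+$ with a positive diagonal matrix $V$, they are the weighted least squares solutions.

Two kinds of step size are classical. Short steps, of order $1/(\rho\lambda_{\max}(A^\top A))$, include those of the CQ-method of Byrne [1] and work without feasibility [4, Theorem 5.1]. The long steps of Yang and Murty [15] are meant to be faster, but they break down on infeasible problems. We ask how much has to be done to a very long step in order to keep it safe. Our answer is that corrections on a few small balls suffice, and we find the exact order of their number.

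Inequality (2) implies that $F$ is continuous and monotone, and nothing else about $F$ is needed. We therefore assume throughout:

**(A)** *$F:C\to\mathbb R^n$ is continuous and monotone, $Z=\{z\in C:0\in G(z)\}$ is nonempty, $x_1\in C\setminus Z$, and $R\ge\operatorname{dist}(x_1,Z)$.*

**Definition 1.1.** Let $\delta>0$. A *$\delta$-local method* is given $C$, $x_1$, $R$ and $\delta$. In one *call* it chooses a center $c\in C$ and learns the restriction of $F$ to $C\cap B(c,\delta)$. At the end it returns a point of $C$. Its choices may depend, in any measurable way, on earlier answers and on a random seed.

Let $D=R/\delta\ge8$ and $0<\varepsilon\le1/36$. Our main result says that the number of calls needed to reach $\sigma(x)\le\varepsilon\sigma(x_1)$, in the worst case over all dimensions and all problems satisfying (A), is of the exact order

$$\min\Big\{\Big(D\ln\frac1\varepsilon\Big)^{2/3},\ D^2\Big\}.\tag{3}$$

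In other words, the best possible convergence behaves like $\exp(-\mathrm{const}\cdot k^{3/2}/D)$ in the number $k$ of calls, until an exact solution is found. Neither $\rho$, nor $\lambda_{\max}(A^\top A)$, nor an error bound constant enters (3). We stress that (3) counts auxiliary problems and not arithmetic operations. An auxiliary problem is in general more expensive than one step of (1).

The closest earlier result is due to Carmon et al. [3]. For a convex function which can be minimized over balls of radius $\delta$, they used momentum to obtain the bound $O(D^{2/3}\ln\frac1\varepsilon)$ for function values, up to a logarithmic factor later removed in [2]. They also proved a lower bound $\Omega(D^{2/3})$, which covers local methods. Our auxiliary problems contain a proximal term, so they differ from plain minimization over a ball, but they lie within the local model. In that model (3) improves both bounds, and it does not require $F$ to be a gradient. The term $D^2$ was known for convex minimization [7]. Related work on Newton methods for monotone operators is discussed in Remark 5.4.

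In Section 2 we compare the step (1) with its implicit counterpart. In Section 3 we describe the local corrections and give examples of weights. In Section 4 we prove two Fejér type inequalities which bound the total size of the corrections. Section 5 contains the upper bound in (3) and a version with linearized auxiliary problems. The lower bound is proved in Section 6.

We use the following notation:

$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean scalar product and norm,

$B(c,\delta)$ is the closed ball with center $c$ and radius $\delta$,

$P_K$ is the metric projection onto a closed convex set $K$,

$N_K(x)$ is the normal cone to $K$ at $x$,

$r_+$ is the nonnegative part of a number or a vector $r$.

## 2. Explicit and implicit steps

The operator $G$ is monotone and has a closed graph. In particular, $Z$ is closed and

$$\langle g,x-z\rangle\ge0\quad\text{for all }x\in C,\ g\in G(x),\ z\in Z.\tag{4}$$

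For $p\in\mathbb R^n$ and $\gamma>0$, the equation

$$\bar x=P_C(p-\gamma F(\bar x))\tag{5}$$

is a strongly monotone variational inequality, so it has exactly one solution [6, Theorem 2.3.3]. This is the proximal step [13], that is, a PSC step whose weights are evaluated at the new point. It is characterized by $\bar x+\gamma\bar g=p$ for some $\bar g\in G(\bar x)$.

The following Lemma measures how well an explicit step predicts an implicit one. We allow an error $\eta$ in the latter.

**Lemma 2.1.** *Let $x,x^+\in C$, $g\in G(x)$, $g^+\in G(x^+)$, $p\in\mathbb R^n$ and $\gamma>0$. Put $\hat x=P_C(p-\gamma F(x))$ and $\eta=x^++\gamma g^+-p$. Then*

$$\|p-x-\gamma g^+\|^2+\|x^+-\hat x\|^2\le\|p-x-\gamma g\|^2+\|\eta\|^2.\tag{6}$$

**Proof.** Put $s=x^+-x$, $\hat s=\hat x-x$, $a=p-x-\gamma F(x)$ and $v=p-x-\gamma g$. Since $F(x)\in G(x)$, monotonicity gives $\langle g^+-F(x),s\rangle\ge0$. We have $\gamma(g^+-F(x))=a+\eta-s$, hence

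$$\|s\|^2-\langle\eta,s\rangle\le\langle a,s\rangle.$$

Since $\hat x=P_C(x+a)$ and $x^+\in C$, we have $\langle a-\hat s,s-\hat s\rangle\le0$, that is,

$$\langle a,s\rangle\le\langle a,\hat s\rangle+\langle\hat s,s\rangle-\|\hat s\|^2.$$

Finally, $a-v\in N_C(x)$, so

$$\langle a,\hat s\rangle\le\langle v,\hat s\rangle\le\tfrac12\|v\|^2+\tfrac12\|\hat s\|^2.$$

Adding the three inequalities and multiplying by 2, we obtain

$$\|s-\eta\|^2+\|s-\hat s\|^2\le\|v\|^2+\|\eta\|^2.$$

This is (6), because $s-\eta=p-x-\gamma g^+$. □

**Remark 2.2.** The residual $\sigma$ also controls the weights. If (2) holds, then for $x\in C$ and $z\in Z$

$$\|w(x)-w(z)\|^2\le\rho\langle F(x)-F(z),x-z\rangle\le\rho\,\sigma(x)\|x-z\|.$$

Indeed, $\langle F(z),x-z\rangle\ge0$, and $\langle F(x),x-z\rangle\le\langle g,x-z\rangle$ for every $g\in G(x)$.

## 3. Local steps

A *model* of $F$ at $c\in C$ is a continuous monotone operator $F_c$ on $C\cap B(c,\delta)$. For the main result we only need the *exact* model $F_c=F$. Other models are used in Theorem 5.3.

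**Definition 3.1.** Fix $p\in\mathbb R^n$ and $\gamma,\delta>0$. A *local step* from $c_j\in C$ computes the unique solution of

$$c_{j+1}=P_{C\cap B(c_j,\delta)}\big(p-\gamma F_{c_j}(c_{j+1})\big).\tag{7}$$

The *correction* of a point $c_1\in C$ repeats (7) up to the first index $J$ with $\|c_{J+1}-c_J\|<\delta$. It returns

$$x^+=c_{J+1},\qquad\eta=\gamma\big(F(x^+)-F_{c_J}(x^+)\big),\qquad g^+=(p+\eta-x^+)/\gamma.$$

With the exact model, a local step uses one call in the sense of Definition 1.1.

**Lemma 3.2.** *Let $\theta\in[0,\frac16]$, and suppose that $\gamma\|F(x)-F_c(x)\|\le\theta\|x-c\|$ for all $c\in C$ and $x\in C\cap B(c,\delta)$. Then the correction terminates, $g^+\in G(x^+)$, and $d=\|x^+-c_1\|$ satisfies*

$$\|\eta\|\le2\theta d,\qquad J\le1+\frac{(1+2\theta)^2}{1-2\theta}\cdot\frac{d^2}{\delta^2}.\tag{8}$$

*In particular, for the exact model $x^+$ solves* (5) *and $J\le1+d^2/\delta^2$.*

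**Proof.** Let $\bar x$ solve (5). Consider a local step from $c$ to $c'$, and suppose first that

$$c'+t(\bar x-c')\in B(c,\delta)\quad\text{for some }t\in(0,1].\tag{9}$$

The projection inequalities for (7) and (5) then give

$$\langle c'-p+\gamma F_c(c'),\bar x-c'\rangle\ge0,\qquad\langle\bar x-p+\gamma F(\bar x),c'-\bar x\rangle\ge0.$$

Adding them and using the monotonicity of $F$, we get $\|c'-\bar x\|^2\le\gamma\langle F_c(c')-F(c'),\bar x-c'\rangle$. Thus (9) implies $\|c'-\bar x\|\le\theta\delta$.

Now let $\|c'-c\|=\delta$. If $\langle c'-c,\bar x-c'\rangle<0$, then (9) holds, and this scalar product is at least $-\theta\delta^2$. So in every case

$$\|c-\bar x\|^2-\|c'-\bar x\|^2=\delta^2+2\langle c'-c,\bar x-c'\rangle\ge(1-2\theta)\delta^2.$$

Consequently, the correction terminates.

In the last step $x^+$ is an interior point of the ball. Hence $x^+=P_C(p-\gamma F_{c_J}(x^+))$, which means that $g^+\in G(x^+)$. Moreover, (9) holds in this step, so $\|x^+-\bar x\|\le\theta\delta$. Summing the preceding inequality over the other steps, we obtain

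$$(J-1)(1-2\theta)\delta^2\le\|c_1-\bar x\|^2\le(d+\theta\delta)^2.\tag{10}$$

If $J=1$, then $\|\eta\|\le\theta d$ and (8) is clear. If $J\ge2$, then (10) yields $d\ge(\sqrt{2/3}-\frac16)\delta\ge\delta/2$. Therefore $\|\eta\|\le\theta\delta\le2\theta d$, and the bound on $J$ follows from (10). □

Without the proximal term, local steps find an exact solution. For convex minimization the next Lemma is contained in [7].

**Lemma 3.3.** *There is a deterministic $\delta$-local method which finds a point of $Z$ in at most $1+R^2/\delta^2$ calls.*

**Proof.** Start with $c_1=x_1$. Let $c_{j+1}$ solve the variational inequality for $F$ on the compact set $C\cap B(c_j,\delta)$; a solution exists by [6, Corollary 2.2.5]. Stop if $c_{j+1}\in Z$, which can be tested with the same call.

By the sum rule for normal cones [12, Corollary 23.8.1], $\lambda(c_j-c_{j+1})\in G(c_{j+1})$ for some $\lambda\ge0$, where $\lambda=0$ if $c_{j+1}$ is interior to the ball. Hence, if $c_{j+1}\notin Z$, then $\lambda>0$ and $\|c_{j+1}-c_j\|=\delta$. By (4), $\|c_{j+1}-z\|^2\le\|c_j-z\|^2-\delta^2$ for every $z\in Z$. This can happen at most $R^2/\delta^2$ times. □

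**Example 3.4.** Let the $i$-th weight be $f_i(\rho_i(x)_+)$, where $f_i$ is nondecreasing and Lipschitz continuous and $f_i(0)=0$, as in [4, Example 3.15]. Then $F=\nabla h$ for the convex penalty function

$$h(x)=\sum_{i=1}^m\int_0^{\rho_i(x)_+}f_i(\tau)\,d\tau.$$

Constraints with $\rho_i(c)\le-\delta$ have weight zero on $B(c,\delta)$. A local step therefore evaluates the full residual vector once and then works with the remaining subsystem. If $w=Vr_+$, the constraints with $\rho_i(c)\ge\delta$ contribute only affine terms to $F$. The only constraints which must be treated as inequalities are those whose hyperplanes meet the ball.

**Example 3.5.** Residually directed weights need not come from a penalty function. Let $C$ be bounded, and let $F$ be any operator with $L\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2$ on $C$ for some $L>0$. Let $I_n$ be the identity matrix and $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^n$. For large $\beta$ take

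$$A=[I_n,-I_n],\qquad b=-\beta(\mathbf 1,\mathbf 1),\qquad w(x)=\big(\beta\mathbf 1+\tfrac12F(x),\ \beta\mathbf 1-\tfrac12F(x)\big).$$

Then $r$ and $w$ are positive on $C$, $Aw=F$, and (2) holds with $\rho=L/2$. Thus every cocoercive variational inequality on a bounded set arises from an infeasible LSFP.

## 4. Fejér monotonicity

By Lemma 3.2, the number of additional local steps is governed by the sum of the squared lengths of the corrections. We now bound this sum. From here on, $g_1$ is the element of least norm in $G(x_1)$, $t_1=R/\sigma(x_1)$, and $z^*$ is a point of $Z$ nearest to $x_1$.

We begin with weights which come from a penalty function. For $\mu>0$ consider the scheme

$$\gamma_k=\mu t_k,\qquad x_{k+1}=P_C(x_k-\gamma_kF(x_{k+1})),\qquad t_{k+1}=(1+\mu)t_k.\tag{11}$$

We compute $x_{k+1}$ by correcting the long PSC step $\hat x_k=P_C(x_k-\gamma_kF(x_k))$, with $p=x_k$, $\gamma=\gamma_k$ and the exact model. The function $\Psi_k$ in the proof below is standard in the analysis of proximal steps, cf. [8]. The point is that it also pays for all the corrections.

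**Theorem 4.1.** *Suppose that* (A) *holds and that $F=\nabla h$ on $C$ for a convex differentiable function $h$. Then the sequence* (11) *is Fejér monotone with respect to $Z$, and*

$$\sigma(x_k)\le\frac{2R}{t_k},\qquad h(x_k)-\min_Ch\le\frac{2R^2}{t_k},\qquad\sum_{k=1}^\infty\|x_{k+1}-\hat x_k\|^2\le4\mu^2R^2.$$

**Proof.** Here $Z$ is the set of minimizers of $h$ on $C$. Put $\Delta_k=h(x_k)-\min_Ch$ and $g_{k+1}=(x_k-x_{k+1})/\gamma_k\in G(x_{k+1})$. By convexity, $h(y)\ge h(x_{k+1})+\langle g_{k+1},y-x_{k+1}\rangle$ for all $y\in C$. Taking $y=z\in Z$ and $y=x_k$, we obtain

$$\|x_{k+1}-z\|^2+2\gamma_k\Delta_{k+1}+\gamma_k^2\|g_{k+1}\|^2\le\|x_k-z\|^2,$$

$$2t_k\Delta_{k+1}+2t_k\gamma_k\|g_{k+1}\|^2\le2t_k\Delta_k.$$

The first inequality gives the Fejér monotonicity. Lemma 2.1 with $p=x=x_k$ and $\eta=0$, divided by $\mu^2$, gives

$$t_k^2\|g_{k+1}\|^2+\mu^{-2}\|x_{k+1}-\hat x_k\|^2\le t_k^2\|g_k\|^2.$$

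Add the three inequalities for $z=z^*$. Since $t_{k+1}=t_k+\gamma_k$, the numbers

$$\Psi_k=\|x_k-z^*\|^2+2t_k\Delta_k+t_k^2\|g_k\|^2$$

satisfy $\Psi_{k+1}+\mu^{-2}\|x_{k+1}-\hat x_k\|^2\le\Psi_k$. Finally, $\Delta_1\le R\sigma(x_1)$, so $\Psi_1\le4R^2$. All three estimates follow. □

**Remark 4.2.** The factor $\mu^2$ is the source of the exponent $2/3$, and scheme (11) can lose it when $F$ is not a gradient. Let $C=\mathbb R^2$, let $F$ be the rotation by $\pi/2$, and let $\|x_1\|=R$. Then $\sum_k\|x_{k+1}-x_k\|^2=R^2$ and (6) is an equality. This gives $\sum_k\|x_{k+1}-\hat x_k\|^2=\mu^2R^2+\mu(2+\mu)R^2>2\mu R^2$.

To recover the factor $\mu^2$ for general weights we add a second sequence. Let $y_1=x_1$ and $\mu_k\in(0,\frac12]$, and consider the scheme

$$\begin{aligned}
&\gamma_k=\mu_kt_k,\qquad p_k=(1-\mu_k)x_k+\mu_ky_k,\qquad\hat x_k=P_C(p_k-\gamma_kF(x_k)),\\
&x_{k+1}+\gamma_kg_{k+1}=p_k+\eta_k\quad\text{with }x_{k+1}\in C,\ g_{k+1}\in G(x_{k+1}),\\
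&y_{k+1}=y_k-\tfrac12\gamma_kg_{k+1},\qquad t_{k+1}=(1+\tfrac12\mu_k)t_k.
\end{aligned}\tag{12}$$

The second line is realized by correcting $\hat x_k$, with $p=p_k$ and $\gamma=\gamma_k$. Recursions of this form are known as anchored or accelerated proximal methods [9, 10]; a moving anchor $y_k$ appears, for example, in [16]. What we need is a bound on the prediction errors

$$d_k=\|x_{k+1}-\hat x_k\|$$

when the step sizes grow geometrically.

**Theorem 4.3.** *Suppose that* (A) *holds and that $\|\eta_k\|\le d_k/3$ in* (12) *for all $k$. For $z\in Z$ put*

$$\Phi_k(z)=2\|y_k-z\|^2+\|v_k\|^2,\qquad\text{where }v_k=y_k-x_k-t_kg_k.$$

*Then*

$$\Phi_{k+1}(z)\le\Phi_k(z)-\frac{d_k^2-\frac72\|\eta_k\|^2}{\mu_k^2}-\mu_k\|y_k-x_k\|^2.\tag{13}$$

*Consequently,*

$$\|x_k-z^*\|\le3R,\qquad\sigma(x_k)\le\frac{3R}{t_k},\qquad\sum_{k=1}^\infty\frac{d_k^2}{\mu_k^2}\le6R^2.\tag{14}$$

*If all $\eta_k$ vanish, the last sum is at most $3R^2$.*

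**Proof.** Write $\mu=\mu_k$, $\eta=\eta_k$, $u=t_kg_{k+1}$ and $s=y_k-x_k-u$. Then

$$p_k-x_k-\gamma_kg_k=\mu v_k,\qquad p_k-x_k-\gamma_kg_{k+1}=\mu s.$$

By Lemma 2.1,

$$\|s\|^2\le\|v_k\|^2-\mu^{-2}(d_k^2-\|\eta\|^2).\tag{15}$$

We have $x_{k+1}=x_k+\mu s+\eta$ and $y_{k+1}=y_k-\frac12\mu u$. Therefore

$$y_k-x_{k+1}=(1-\mu)s+u-\eta,\qquad v_{k+1}=(1-\mu)s-\mu u-\eta.$$

By (4), $\langle u,y_k-z\rangle\ge\langle u,y_k-x_{k+1}\rangle$. Hence

$$2\|y_{k+1}-z\|^2\le2\|y_k-z\|^2-2\mu\langle u,(1-\mu)s+u-\eta\rangle+\tfrac12\mu^2\|u\|^2.$$

Adding $\|v_{k+1}\|^2$ and collecting terms, we obtain

$$\begin{aligned}
\Phi_{k+1}(z)\le{}&2\|y_k-z\|^2+\|s\|^2-2\mu(1-\mu)\|s+u\|^2+\|\eta\|^2\\
&+\big[-\mu^2\|s\|^2-2(1-\mu)\langle s,\eta\rangle\big]+\big[-\tfrac12\mu^2\|u\|^2+4\mu\langle u,\eta\rangle\big].
\end{aligned}$$

Completing squares shows that the first bracket is at most $(1-\mu)^2\mu^{-2}\|\eta\|^2$ and the second is at most $8\|\eta\|^2$. For $\mu\in(0,\frac12]$ we have $(1-\mu)^2+9\mu^2\le\frac52$ and $2(1-\mu)\ge1$. Since $s+u=y_k-x_k$, it follows that

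$$\Phi_{k+1}(z)\le2\|y_k-z\|^2+\|s\|^2-\mu\|y_k-x_k\|^2+\tfrac52\mu^{-2}\|\eta\|^2.$$

Together with (15), this proves (13).

We have $\|v_1\|=R$, so $\Phi_1(z^*)\le3R^2$. Also $d_k^2-\frac72\|\eta_k\|^2\ge\frac12d_k^2$. Summing (13) gives both bounds on $\sum_kd_k^2/\mu_k^2$. Finally, by (4) and the Cauchy–Schwarz inequality,

$$\|x_k-z^*\|^2+t_k^2\|g_k\|^2\le\|x_k-z^*+t_kg_k\|^2=\|y_k-z^*-v_k\|^2\le\tfrac32\Phi_k(z^*)\le\tfrac92R^2.$$

This gives the other two estimates in (14). □

## 5. Convergence results

The following Theorem is the upper half of our main result. It applies to every LSFP, feasible or not, with weights satisfying (2) and with $\operatorname{Fix}T_\gamma\ne\varnothing$.

**Theorem 5.1.** *Suppose that* (A) *holds, and let $\delta>0$ and $D=R/\delta$.*

(*i*) *Let $\mu\in(0,\frac12]$, and run scheme* (12) *with $\mu_k=\mu$ and the exact model. Then $(x_k)$ converges to a point of $Z$,*

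$$\sigma(x_{k+1})\le3\,(1+\tfrac12\mu)^{-k}\sigma(x_1),$$

*and the first $k$ iterations use at most $k+4\mu^2D^2$ local steps.*

(*ii*) *If $F=\nabla h$ on $C$ for a convex differentiable function $h$, the same conclusions hold for the Fejér monotone scheme* (11).

(*iii*) *For every $\varepsilon\in(0,1)$ there is a deterministic $\delta$-local method which returns $x\in C$ with $\sigma(x)\le\varepsilon\sigma(x_1)$ after at most*

$$2+\min\Big\{6\Big(D\ln\frac3\varepsilon\Big)^{2/3},\ D^2\Big\}\tag{16}$$

*calls.*

**Proof.** (*i*) By Lemma 3.2, $\eta_k=0$ and iteration $k$ uses at most $1+d_k^2/\delta^2$ local steps. The rate and the count now follow from Theorem 4.3.

The sequence $(x_k)$ is bounded and $\sigma(x_k)\to0$, so its cluster points belong to $Z$. By (13), $y_k-x_k\to0$ and $\Phi_k(z)$ converges for every $z\in Z$. Let $z$ and $z'$ be cluster points. Then

$$\Phi_k(z)-\Phi_k(z')=2\|y_k-z\|^2-2\|y_k-z'\|^2$$

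converges, and along two subsequences its limits are $-2\|z-z'\|^2$ and $2\|z-z'\|^2$. Hence $z=z'$.

(*ii*) The rate and the count follow from Lemma 3.2 and Theorem 4.1. The sequence is Fejér monotone with respect to $Z$ and has a cluster point in $Z$, so it converges.

(*iii*) Put $\Lambda=\ln(3/\varepsilon)$. If the minimum in (16) equals $D^2$, use Lemma 3.3. Otherwise $\Lambda<D^2$, and we apply (*i*) with

$$\mu=\tfrac12(\Lambda/D^2)^{1/3},\qquad k=\lceil\Lambda/\ln(1+\tfrac12\mu)\rceil.$$

Then $\sigma(x_{k+1})\le\varepsilon\sigma(x_1)$. Since $\ln(1+\frac12\mu)\ge\frac49\mu$ on $[0,\frac12]$, the number of local steps is at most

$$1+\frac{9\Lambda}{4\mu}+4\mu^2D^2=1+\tfrac{11}2(D\Lambda)^{2/3}.$$

One more call provides $F(x_1)$. Each later value $F(x_j)$ is known from the local step which produced $x_j$. □

**Remark 5.2.** If no bound $R$ is available, one can try $R=\delta,2\delta,4\delta,\dots$, stop each trial after the number of calls given by (16), and test the resulting residual. Each doubling multiplies the minimum in (16) by a factor between $2^{2/3}$ and $4$. For $\operatorname{dist}(x_1,Z)\ge\delta$, the total cost therefore increases only by an absolute constant factor.

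For smooth weights, the operator in the auxiliary problems can be replaced by its linearization.

**Theorem 5.3.** *Suppose that* (A) *holds, that $F$ is continuously differentiable near $C$, and that $F'$ is Lipschitz continuous on $C$ with constant $L>0$. Run scheme* (12) *with the models $F_c(x)=F(c)+F'(c)(x-c)$, using in iteration $k$ the parameter and the radius*

$$\mu_k=\tfrac12(1+LRt_k)^{-2/5},\qquad\delta_k=\frac1{3L\gamma_k}.$$

*Then, for $0<\alpha<\sigma(x_1)$, an iterate with $\sigma(x_K)\le\alpha$ is reached after at most*

$$23\Big(\frac{4LR^2}\alpha\Big)^{2/5}+5\ln\frac{4\sigma(x_1)}\alpha$$

*linearized local steps.*

**Proof.** We have $\langle F'(c)s,s\rangle\ge0$ for $s\in C-C$ when $c$ lies in the relative interior of $C$, and by continuity for all $c\in C$. Thus the models are monotone. Since $\|F(x)-F_c(x)\|\le\frac L2\|x-c\|^2$, Lemma 3.2 applies with $\theta=\frac16$. Hence $\|\eta_k\|\le d_k/3$, and iteration $k$ uses at most $1+3d_k^2/\delta_k^2$ local steps.

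Let $K$ be the first index with $t_K\ge3R/\alpha$. By (14), $\sigma(x_K)\le\alpha$. Moreover, $K\ge2$ and $t_K\le\frac54t_{K-1}\le4R/\alpha$. Put $\tau_k=LRt_k$. From

$$\ln(\tau_{k+1}/\tau_k)\ge\tfrac49\mu_k\ge\tfrac15(1+\tau_k)^{-2/5}$$

we obtain

$$K-1\le5\int_{\tau_1}^{\tau_K}\frac{1+\tau^{2/5}}\tau\,d\tau\le5\ln\frac{4\sigma(x_1)}\alpha+\frac{25}2\tau_K^{2/5}.$$

Since $\mu_k^4\tau_k^2\le\tau_k^{2/5}/16$, estimate (14) also gives

$$\sum_{k<K}\frac{3d_k^2}{\delta_k^2}=\frac{27}{R^2}\sum_{k<K}\mu_k^4\tau_k^2\,\frac{d_k^2}{\mu_k^2}\le\frac{81}8\tau_K^{2/5}.$$

Add the last two bounds and use $\tau_K\le4LR^2/\alpha$. □

**Remark 5.4.** For monotone problems with a Lipschitz derivative, Monteiro and Svaiter [11] obtained the exponent $2/3$ in an ergodic sense. For convex-concave problems, Chen et al. [5] obtained $4/7$ up to logarithmic factors. We also recall preprints of 2026, among them one by R. Jiang and T. Yoon, which reach $2/5$ up to logarithmic factors and treat higher orders as well. We have not been able to check them. We claim no priority for that exponent, nor for the idea of combining anchored proximal steps with extrapolation. Theorem 5.3 has no logarithmic factor in its leading term and uses predetermined step sizes.

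## 6. A lower bound

We now show that (16) cannot be improved, even for least squares weights. Hiding a chain of constraints in random orthogonal directions is a standard technique, also used in [3]. The chain below decays geometrically, which produces the dependence on $\varepsilon$.

**Theorem 6.1.** *Let $R,\delta>0$ and $D=R/\delta$, and let $k$ be an integer with $1\le k<D^2/4$. Let $n$ be sufficiently large, $C=B(0,R)\subset\mathbb R^n$ and $x_1=0$. For every randomized $\delta$-local method making at most $k$ calls, there is an infeasible LSFP with weights $w=Vr_+$, satisfying* (A), *on which the returned point $x$ obeys*

$$\sigma(x)>\frac16\Big(1-\frac{2\sqrt k}D\Big)^{2k}\sigma(x_1)\tag{17}$$

*with probability at least $0.9$. This remains true if each call also reveals all constraints violated somewhere in $B(c,\delta)$, together with their entries of $V$.*

**Proof.** Put $N=k+1$ and $q=1-2\sqrt k/D\in(0,1)$. Let $e_0,e_1,\dots,e_N$ be orthonormal. Put $\zeta_1=R/\sqrt2$ and $\zeta_j=R/\sqrt{2k}$ for $j=2,\dots,N$. The point $z=\sum_{j=1}^N\zeta_je_j$ has norm $R$. Define the affine functions $\ell_0=0$ and

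$$\ell_j(x)=1-\langle e_j,x\rangle/\zeta_j,\qquad\varphi_j=q\ell_j-\ell_{j-1},\qquad j=1,\dots,N.$$

They all vanish at $z$. The LSFP consists of the constraints $\varphi_j(x)\le0$ and the contradictory pair $1\pm\langle e_0,x\rangle\le0$.

Let $\kappa_1=1$ and $\kappa_j=k$ for $j\ge2$. After normalizing the constraints, we can choose a positive diagonal matrix $V$ such that $F=AVr_+=\nabla h$, where

$$h(x)=\tfrac12\sum_{j=1}^N\kappa_j\varphi_j(x)_+^2+\tfrac12(1+\langle e_0,x\rangle)_+^2+\tfrac12(1-\langle e_0,x\rangle)_+^2.$$

We have $\nabla h(z)=0$. Since $\varphi_1(0)=q$ and $\varphi_j(0)=q-1<0$ for $j\ge2$, we also have $\sigma(0)=\sqrt2q^2/R$. Thus (A) holds.

*The residual is large unless the last direction is used.* Let $x\in C$ satisfy $\ell_N(x)\ge0.98$. We have $\sum_jq^{j-1}\varphi_j=q^N\ell_N$ and $\sum_j1/\kappa_j=2$. The Cauchy–Schwarz inequality gives

$$\sum_{j=1}^N\kappa_j\varphi_j(x)_+^2\ge\tfrac12q^{2N}\ell_N(x)^2.\tag{18}$$

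For every $g\in G(x)$,

$$2R\|g\|\ge\langle g,x-z\rangle\ge\langle\nabla h(x),x-z\rangle\ge\sum_{j=1}^N\kappa_j\varphi_j(x)_+^2.$$

Here the contribution of the contradictory pair is nonnegative, because $z$ minimizes its penalty. Consequently,

$$\sigma(x)\ge\frac{q^{2k}\ell_N(x)^2}{4\sqrt2}\,\sigma(0)>\frac{q^{2k}}6\,\sigma(0),$$

which is (17).

*Later constraints are invisible.* For $i\ge2$ we have $\|\nabla\varphi_i\|^2\le2k(1+q^2)/R^2<4k/R^2$, so $\delta\|\nabla\varphi_i\|<1-q$. Moreover, $\varphi_i(c)=-(1-q)$ if $c$ is orthogonal to $e_{i-1}$ and $e_i$. Hence there is $\vartheta\in(0,\zeta_N/50]$, depending only on $k$, $R$ and $\delta$, such that for $i\ge2$

$$|\langle e_{i-1},c\rangle|\le\vartheta\ \text{ and }\ |\langle e_i,c\rangle|\le\vartheta\quad\Longrightarrow\quad\varphi_i<0\ \text{ on }B(c,\delta).\tag{19}$$

*Choice of the directions.* Fix $e_0$, and let $(e_1,\dots,e_N)$ be a uniformly random orthonormal system in $e_0^\perp$, independent of the seed. We may assume that exactly $k$ calls are made. Consider a modified run in which call $j$ is answered for the problem without the constraints $\varphi_{j+1},\dots,\varphi_N$. Denote its centers by $c_1,\dots,c_k$ and its returned point by $c_N$. (If the method is undefined on some sequence of answers, let it choose the point $0$.)

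The point $c_j\in C$ depends only on the seed and on $e_1,\dots,e_{j-1}$. Given these, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $n-j$. Thus $\mathbb E\langle e_i,c_j\rangle^2\le R^2/(n-N)$. By Markov's inequality, the event

$$|\langle e_i,c_j\rangle|\le\vartheta\quad\text{for all }1\le j\le i\le N$$

has probability at least $1-N^2R^2/(\vartheta^2(n-N))$, which exceeds $0.9$ for large $n$.

On this event, (19) shows that every modified answer equals the true answer. By induction the two runs coincide, and the returned point satisfies $\ell_N(c_N)\ge0.98$. By Fubini's theorem, for some fixed system $(e_1,\dots,e_N)$ this happens with probability at least $0.9$ over the seed. □

**Corollary 6.2.** *Let $D\ge8$ and $0<\varepsilon\le1/36$. Consider the least number of calls with which a $\delta$-local method reaches $\sigma(x)\le\varepsilon\sigma(x_1)$, with probability at least $1/2$, on every problem satisfying* (A) *in every dimension. This number lies between two absolute positive multiples of* (3). *The same holds for deterministic methods, and also if the problems are restricted to infeasible LSFPs with weights $w=Vr_+$.*

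**Proof.** The upper bound is Theorem 5.1(*iii*). For the lower bound, let

$$k=\Big\lfloor\min\Big\{\frac14\Big(D\ln\frac1{6\varepsilon}\Big)^{2/3},\ \frac{D^2}{16}\Big\}\Big\rfloor.$$

Our assumptions give $k\ge1$ and $\ln\frac1{6\varepsilon}\ge\frac12\ln\frac1\varepsilon$, so $k$ is of the order (3). Since $1-t\ge e^{-2t}$ on $[0,\frac12]$,

$$\frac16\Big(1-\frac{2\sqrt k}D\Big)^{2k}\ge\frac16\exp\Big(-\frac{8k^{3/2}}D\Big)\ge\varepsilon.$$

By Theorem 6.1, $k$ calls do not suffice. □

**Remark 6.3.** Deleting the contradictory pair gives the same lower bound for feasible problems. For convex minimization, the order (3) is also exact for the criterion $h(x)-\min_Ch\le\varepsilon R\sigma(x_1)$. The upper bound follows from Theorem 4.1 and Lemmas 3.2 and 3.3, with the parameters used in Theorem 5.1(*iii*). The lower bound follows from (18), which gives $h(x)-\min_Ch>\frac16q^{2k}R\sigma(x_1)$.
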